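\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rms}[1]{\norm{#1}_{L^2}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
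\DeclareMathOperator{\Est}{Est}

\title{\bfseries Optimal Oracle Complexity for Finite-Sum and Stochastic\\ Inclusions under the Minty Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free oracle complexity of finite-sum inclusions that have a Minty solution but need not be monotone. Suppose the components are mean-square $L$-Lipschitz, their mean becomes monotone after adding $\ell I$ with $0\le\ell\le L$, and the solution lies within distance $R$ of the initial point. Given these bounds, reaching residual $\eps\le LR/2$ takes
\[
\Theta\Bigl(n+\frac{\sqrt n\,LR}{\eps}+\frac{\sqrt n\,L\ell R^2}{\eps^2}\Bigr)
\]
expected component evaluations. The lower bound holds for all randomized algorithms with unrestricted queries. The same complexity holds under the weak Minty condition with parameter $\rho$ when $\rho\ell$ is bounded away from $1$ from below, and no dimension-free bound survives at $\rho\ell=1$. For an $L$-Lipschitz operator with a Minty solution and a stochastic oracle of variance $\sigma^2$, the complexity is $\Theta(L^2R^2/\eps^2+\sigma^2L^2R^2/\eps^4)$ for small $\eps/(LR)$. The $\eps^{-4}$ term is necessary even in logarithmic dimension and with additive noise, so variance reduction cannot remove it. The matching lower bounds come from one reduction: reaching residual $\eps$ under the Minty condition is at least as hard as locating the zero of a strongly monotone operator whose modulus has order $\eps^2/(\ell R^2)$.
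\end{abstract}

\section{Introduction}
This paper concerns the inclusion
\begin{equation}\label{eq:problem}
0\in T(u):=F(u)+G(u),\qquad F=\frac1n\sum_{i=1}^nF_i,
\end{equation}
with mean-square $L$-Lipschitz components and a maximally monotone $G$. The goal is a point $y$ and a vector $g\in G(y)$ with $\E\norm{F(y)+g}\le\eps$. We do not require $F$ to be monotone. Instead, some solution $u^*$ within distance $R$ of the initial point satisfies the \emph{Minty condition}: $\ip{v}{u-u^*}\ge0$ whenever $v\in T(u)$. The \emph{weak Minty condition} relaxes the right side to $-\rho\norm v^2$. These are the standard assumptions under which first-order methods solve nonmonotone problems.

For monotone $F$, Zhou~\cite{zhou26} obtained the complexity $\cO(n+\sqrt nLR/\eps)$ and proved it optimal among linear-span algorithms. The known rates under Minty conditions are much slower. They are $\eps^{-2}$ with exact evaluations \cite{danglan15,ddj21}, $n+n^{2/3}\eps^{-2}$ for finite sums with small $\rho$ \cite{trandinh25}, and $\eps^{-4}$ with a stochastic oracle \cite{ddj21,pethick23,akw24}. There is reason to hope for better. Monotone problems admit acceleration to $\eps^{-1}$ and a stochastic rate of $\tO(\eps^{-2})$ \cite{yoonryu21,chenluo24}. Even for general nonconvex minimization, variance reduction improves $\eps^{-4}$ to $\eps^{-3}$ \cite{fang18,arjevani23}. We know of no earlier lower bound that excludes such improvements under the Minty condition.

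We show that neither exponent of $\eps$ can be improved, and we find the optimal dependence on $n$. Let $\ell\in[0,L]$ be such that $F+\ell I$ is monotone; the choice $\ell=L$ is always valid. When the dimension is unrestricted and $\rho\ell$ is bounded away from $1$ from below, the complexity of \eqref{eq:problem} is
\[
\Theta\Bigl(n+\frac{\sqrt n\,LR}{\eps}\Bigl(1+\frac{\ell R}{\eps}\Bigr)\Bigr),\qquad 0<\eps\le LR/2,
\]
over all randomized algorithms. Thus losing monotonicity multiplies the accuracy-dependent cost by $1+\ell R/\eps$. At $\ell=0$, the result also removes the linear-span restriction from the lower bound of \cite{zhou26}, as asked there. Table~\ref{tab:main} lists the bounds.

The lower bound attaches a small, hard Brouwer fixed-point problem to a strongly monotone operator. This attachment keeps the residual above $\eps$ while violating the Minty inequality by only $\cO(\eps^2/\ell)$. It switches off near the zero of the strongly monotone operator, and strong monotonicity pays for the violation elsewhere. The upper bound starts from the switching method of \cite{zhou26}. We observe that its additive cost $n$ disappears once a single operator value is supplied. This makes it cheap enough to run inside every step of a variance-reduced proximal extragradient method.

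\begin{table}[tbp]
\centering\small
\caption{Expected oracle calls to reach residual $\eps$, with $\kappa=LR/\eps$ at least a universal constant. Dependence on the margins $1-\rho\ell$ and $1-\rho L$ is suppressed. The lower bounds hold for all randomized algorithms, in a dimension that grows with the parameters.}\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
Oracle & Class & Complexity & Reference\\
\midrule
Finite sum & monotone & $\cO(n+\sqrt n\,\kappa)$ & \cite{zhou26}\\
Finite sum & weak Minty, $\rho L<1$ & $\tO(n\kappa^2)$ & \cite{akw24}\\
Finite sum & weak Minty, small $\rho$ & $\cO(n+n^{2/3}\kappa^2)$ & \cite{trandinh25}\\
Finite sum & weak Minty, $\rho\ell<1$ & $\cO(n+\sqrt n\,\kappa+\sqrt n\,\kappa^2\ell/L)$ & \textbf{Theorem~\ref{thm:upper}}\\
Finite sum & Minty & $\Omega(n+\sqrt n\,\kappa+\sqrt n\,\kappa^2\ell/L)$ & \textbf{Theorem~\ref{thm:lower}}\\
\midrule
Stochastic & weak Minty, $\rho L<1$ & $\tO(\eps^{-4})$ & \cite{akw24}\\
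Stochastic & weak Minty, $\rho L<1$ & $\Theta(\kappa^2+\kappa^2\sigma^2/\eps^2)$ & \textbf{Theorem~\ref{thm:stochastic}}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Problem setup}
Unmarked norms are Euclidean, and $\rms X=(\E\norm X^2)^{1/2}$. We write $J_A=(I+A)^{-1}$ and let $\Pi_r$ be the projection onto the centered ball of radius $r$. The letters $c,C$ denote positive universal constants.

\begin{assumption}\label{ass:main}
The algorithm is given $u_0\in\R^d$ and numbers $L,R>0$, $\ell\in[0,L]$, $\rho\ge0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\frac1n\sum_i\norm{F_i(x)-F_i(y)}^2\le L^2\norm{x-y}^2$ for all $x,y\in\R^d$;
\item $F+\ell I$ is monotone and $G$ is maximally monotone;
\item some zero $u^*$ of $T$ satisfies $\norm{u_0-u^*}\le R$ and
\begin{equation}\label{eq:minty}
\ip{v}{u-u^*}\ge-\rho\norm v^2\qquad\text{for all $u$ and all }v\in T(u).
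\end{equation}
\end{enumerate}
\end{assumption}

\paragraph{Accuracy and cost.}
A component call returns $F_i(u)$ for a chosen pair $(i,u)$. A resolvent call returns $J_{\tau G}(u)$ for chosen $\tau>0$ and $u$. An algorithm may choose its queries, its stopping time, and its output as arbitrary measurable functions of the transcript and its own randomness. Its cost is the worst-case expected number of calls. Our upper bounds guarantee $\rms{F(y)+g}\le\eps$. Our lower bounds apply to the weaker guarantee $\E\norm{F(y)+g}\le\eps$.

\subsection{Examples}
By (i), $F$ is $L$-Lipschitz, so $\ell=L$ gives the usual weak Minty class with no further restriction. The choice $\ell=0$ gives the monotone class. The Minty condition, $\rho=0$, holds for solvable pseudomonotone variational inequalities and for gradients of star-convex functions. Positive $\rho$ covers cohypomonotone operators, for which an inequality like \eqref{eq:minty} holds between every two points of the graph. That two-point structure permits acceleration \cite{leekim21,akw24}. Theorem~\ref{thm:lower} shows that the one-point condition does not.

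\subsection{Related work}
\paragraph{Minty conditions.}
Extragradient methods reach residual $\eps$ in $\cO(\eps^{-2})$ steps under the Minty condition \cite{danglan15}. Liu et al.~\cite{liu21} combined that condition with (ii) in an inexact proximal point method. The weak Minty condition was introduced in \cite{ddj21}. The admissible range of $\rho$ was enlarged in \cite{pethick22} and extended to $\rho L<1$ in \cite{akw24}. Stochastic rates of order $\eps^{-4}$, up to logarithms, appear in \cite{ddj21,pethick23,akw24,alacaoglukim26}. An ellipsoid method solves Minty variational inequalities in time polynomial in $d$ and $\log(1/\eps)$ \cite{anagnostides25}, so exact-oracle lower bounds like ours require a growing dimension.

\paragraph{Algorithmic ingredients.}
Our outer step is a relaxed, sampled form of the hybrid proximal extragradient step of Solodov and Svaiter~\cite{solodov99}. Mixing the iterate with a randomly refreshed anchor, and the potential function that goes with it, are due to Alacaoglu and Malitsky~\cite{alacaoglu22}. The inner solver is Zhou's~\cite{zhou26}, with one modification. It builds on \cite{cad24} and on recursive regularization \cite{allenzhu18}.

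\paragraph{Lower bounds.}
Lin and Sternfeld~\cite{linsternfeld85} constructed Lipschitz maps without approximate fixed points by retracting onto a fan of triangles. Query lower bounds for Brouwer fixed points go back to \cite{hpv89}, and a Euclidean version at constant accuracy is due to Rubinstein~\cite{rubinstein16}. Lemmas~\ref{lem:fan} and~\ref{lem:embed} are an explicit variant of these constructions. We also use the block chain of \cite{zhou26}, the random directions and thresholds of \cite{woodworth16}, and a Bernoulli oracle in the manner of \cite{arjevani23}. The new step is the reduction in Lemma~\ref{lem:reduction}. Lower bounds for nonconvex minimization, such as \cite{fang18,arjevani23,peng26}, bound an objective gap and do not impose the Minty condition.

\section{Algorithm and Complexity}
\subsection{Certificates without the additive cost}
An approximate resolvent point is not enough for our purposes. In the usual distance estimate, its error is multiplied by the distance to $u^*$, which can be far larger than a step. We therefore step along an unbiased estimate of an exact element of $T(y)$, to which \eqref{eq:minty} applies directly. The following routine supplies that element.

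\begin{lemma}[Inner solver]\label{lem:certify}
Let $A=\frac1n\sum_iA_i$ be monotone with mean-square $M$-Lipschitz components, let $z$ be a zero of $A+G$, and let $0<\mu\le M$. Given a point $x$ and the value $A(x)$, a routine \textnormal{\textsc{Certify}} returns $(y,g)$ with
\[
g\in G(y),\qquad \rms{A(y)+g}\le5\mu\norm{x-z}.
\]
It makes $\cO(\sqrt nM/\mu)$ expected component and resolvent calls and needs no bound on $\norm{x-z}$.
\end{lemma}

Appendix~\ref{app:inner} derives this from \cite{zhou26}. Given a center $\bar x$ and any estimate $v$ of $F(\bar x)$, we apply the lemma to
\begin{equation}\label{eq:subproblem}
A_i(y)=v+F_i(y)-F_i(\bar x)+\lambda(y-\bar x),\qquad M=L+\lambda.
\end{equation}
For $\lambda>\ell$ the mean is strongly monotone. Its value $A(\bar x)=v$ is known exactly, and the error in $v$ only shifts the subproblem by a constant.

\subsection{The outer iteration}
Assume $\gamma:=1-\rho\ell>0$. If $\ell R\le\eps/8$, one call to \textsc{Certify} solves the problem; see Appendix~\ref{app:small}. Otherwise, put
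\begin{equation}\label{eq:parameters}
\lambda=\Bigl(1+\frac\gamma2\Bigr)\ell,\qquad
p=\min\Bigl\{1,\frac{L}{\lambda\sqrt n}\Bigr\},\qquad
b=\Bigl\lceil\frac{100L^2}{p\lambda^2}\Bigr\rceil,\qquad
K=\Bigl\lceil\frac{140\lambda^2R^2}{\gamma^2\eps^2}\Bigr\rceil.
\end{equation}
For an anchor $a$ whose value $F(a)$ is stored, define
\[
\Est(u;a)=F(a)+\frac1b\sum_{j=1}^b\bigl(F_{i_j}(u)-F_{i_j}(a)\bigr),
\]
with fresh independent uniform indices at each use. If $b\ge n$, set $\Est(u;a)=F(u)$ instead.

\begin{algorithm}[tbp]
\caption{Certified proximal extragradient, for $\ell R>\eps/8$}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $\lambda,p,b,K$ by \eqref{eq:parameters}. Set $x_0=a_0=u_0$ and compute $F(a_0)$.
\For{$k=0,\ldots,K-1$}
\State $\bar x_k\gets(1-p)x_k+pa_k$ and $v_k\gets\Est(\bar x_k;a_k)$.
\State Run \textsc{Certify} from $\bar x_k$ on \eqref{eq:subproblem} with $(\bar x,v)=(\bar x_k,v_k)$ and $\mu=\gamma\lambda/40$, obtaining $(y_k,g_k)$.
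\State $x_{k+1}\gets\bar x_k-\frac{\gamma}{10\lambda}\bigl(\Est(y_k;a_k)+g_k\bigr)$.
\State With probability $p$, set $a_{k+1}\gets x_{k+1}$ and compute $F(a_{k+1})$. Otherwise set $a_{k+1}\gets a_k$.
\EndFor
\State \Return $(y_k,g_k)$ for a uniformly random $k\in\{0,\ldots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity guarantee}
\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:main} hold with $\gamma=1-\rho\ell>0$, and let $0<\eps\le LR/2$. The method above returns $(y,g)$ with $g\in G(y)$ and $\rms{F(y)+g}\le\eps$. Its expected numbers of component calls and resolvent calls are at most
\[
C\Bigl(n+\frac{\sqrt n\,LR}{\eps}+\frac{\sqrt n\,L\ell R^2}{\gamma^3\eps^2}\Bigr).
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Its main estimate is that the potential $\Phi_k=(1-p)\norm{x_k-u^*}^2+\norm{a_k-u^*}^2$ satisfies
\begin{equation}\label{eq:descent}
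\E\Phi_{k+1}\le\E\Phi_k-\frac{\gamma^2}{70\lambda^2}\,\E\norm{F(y_k)+g_k}^2.
\end{equation}
An iteration costs $\cO(\sqrt nL/(\gamma\lambda))$ calls. For $\ell=L$ and constant $\gamma$ this is $\cO(\sqrt n)$, so an inner solver that required even one full pass would lose a factor $\sqrt n$.

\section{Lower Complexity Bound}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge1$, $L,R>0$, $0\le\ell\le L$, and $0<\eps\le LR/2$. Suppose a randomized algorithm guarantees $\E\norm{F(y)}\le\eps$ in every dimension, on every instance of Assumption~\ref{ass:main} with $G=0$ and $\rho=0$. Then its worst-case expected number of component calls is at least
\[
c\Bigl(n+\frac{\sqrt n\,LR}{\eps}+\frac{\sqrt n\,L\ell R^2}{\eps^2}\Bigr).
\]
The hard instances have dimension polynomial in $n$ and $LR/\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the last term, take a strongly monotone operator $A$ with a hidden zero $z^*$. Take also a bounded Lipschitz map $\Psi$ whose approximate fixed points lie at the end of a long hidden path. With $\alpha$ of order $\ell$ and $r$ of order $\eps/\ell$, set
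\begin{equation}\label{eq:hard}
F(z,w)=\Bigl(A(z),\ \alpha\bigl(w-r\chi(z)\Psi(w/r)\bigr)\Bigr),\qquad
\chi(z)=\min\Bigl\{1,\frac{12\norm{z-z^*}}R\Bigr\}.
\end{equation}

\paragraph{Why the accuracy is squared.}
To make the second block of \eqref{eq:hard} small, an algorithm must either find an approximate fixed point of $\Psi$ or come within $R/12$ of $z^*$. We can make the first task arbitrarily expensive without changing any Lipschitz constant. The second block opposes the Minty inequality only at displacements $\cO(\eps/\ell)$, where its size is $\cO(\eps)$. The resulting deficit $\cO(\eps^2/\ell)$ is covered by a strong monotonicity modulus $\mu$ of order $\eps^2/(\ell R^2)$. Locating $z^*$ at this modulus costs order $\sqrt nL/\mu$ calls.

\begin{corollary}[Optimality]
Fix $\gamma_0\in(0,1]$. For $\rho\ell\le1-\gamma_0$ and $0<\eps\le LR/2$, the dimension-free expected component complexity under Assumption~\ref{ass:main} is
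$\Theta(n+\sqrt nLR/\eps+\sqrt nL\ell R^2/\eps^2)$, with constants depending only on $\gamma_0$.
\end{corollary}

We do not claim that the factor $\gamma^{-3}$ is optimal. An elementary example does show that the range $\rho\ell<1$ cannot be enlarged.

\begin{proposition}[The endpoint]\label{prop:endpoint}
Let $n=1$, $G=0$, $0<\ell\le L$, and $\rho\ell\ge1$. For every randomized algorithm that makes at most $Q\le d$ calls in $\R^d$, some instance of Assumption~\ref{ass:main} has $\E\norm{F(y)}\ge\ell R(1-Q/d)$.
\end{proposition}

\section{Stochastic Oracles}
Now let $F$ be $L$-Lipschitz and satisfy parts (ii) and (iii) of Assumption~\ref{ass:main} with $\ell=L$. The algorithm draws independent samples $\xi$ and evaluates $F(u;\xi)$, where
\[
\E F(u;\xi)=F(u),\qquad \E\norm{F(u;\xi)-F(u)}^2\le\sigma^2\qquad\text{for all }u.
\]
It may evaluate one sample at many points.

\begin{theorem}[Stochastic complexity]\label{thm:stochastic}
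Let $0<\eps\le c_0LR$, where $c_0>0$ is a small universal constant.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma=1-\rho L>0$, an algorithm that evaluates each sample once returns $g\in G(y)$ with $\rms{F(y)+g}\le\eps$. It makes at most $C_\gamma(L^2R^2/\eps^2+\sigma^2L^2R^2/\eps^4)$ evaluations, where $C_\gamma$ depends only on $\gamma$.
\item Any randomized algorithm that guarantees $\E\norm{F(y)}\le\eps$ on all instances with $G=0$ and $\rho=0$, in all dimensions, needs $c(L^2R^2/\eps^2+\sigma^2L^2R^2/\eps^4)$ expected evaluations.
\item For each $B\ge2$ there is a family of instances in dimension $\cO(\log B)$ with $G=0$, $\rho=0$, and noise $F(u;\xi)-F(u)$ independent of $u$. An algorithm that guarantees $\E\norm{F(y)}\le\eps$ on this family within $B$ expected evaluations must draw at least $c\sigma^2L^2R^2/\eps^4$ expected samples in the worst case.
\end{enumerate}
\end{theorem}

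Appendix~\ref{app:stochastic} gives the proof. In part (c), every sampled operator is $L$-Lipschitz and every same-sample difference is exact, which is the most favorable situation for variance reduction. Any dimension-free rate better than $\eps^{-4}$ must therefore use an assumption that excludes these instances.

\section{Conclusion}
Under the Minty condition, the optimal dimension-free rates are $\eps^{-2}$ with exact evaluations, $n+\sqrt n\,\eps^{-2}$ for mean-square Lipschitz finite sums, and $\eps^{-4}$ with bounded variance. For finite sums, the parameter $\ell$ interpolates between this class and the monotone one with no logarithmic loss.

Three questions remain. The first is the optimal dependence on $1-\rho\ell$. The second is whether the finite-sum lower bound persists when each component is $L$-Lipschitz. The third is whether the lower bounds hold for saddle-gradient fields $(\nabla_xf,-\nabla_yf)$; our hard operators are not constructed in that form.

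\appendix
\section{Operator Facts and the Inner Solver}\label{app:inner}
\subsection{Regularized roots}
The map $F+\ell I$ is continuous and monotone, so $T+\ell I$ is maximally monotone. For $\lambda>\ell$, the operator $y\mapsto T(y)+\lambda(y-\bar x)$ is therefore maximally monotone and $(\lambda-\ell)$-strongly monotone. It has a unique zero $z(\bar x)$, and each of its constant shifts also has a unique zero. Strong monotonicity gives
\begin{equation}\label{eq:perturb}
q\in T(y)+\lambda(y-\bar x)\quad\Longrightarrow\quad\norm{y-z(\bar x)}\le\frac{\norm q}{\lambda-\ell}.
\end{equation}
For $\lambda=(1+\gamma/2)\ell$ and $\gamma=1-\rho\ell\in(0,1]$, we have
\begin{equation}\label{eq:margins}
\frac{\lambda}{\lambda-\ell}\le\frac3\gamma,\qquad 1-\rho\lambda\ge\frac\gamma2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:certify}}
Put $D=\norm{x-z}$. Algorithm~1 of \cite{zhou26} depends on its radius and tolerance only through $\mu=\eps/(4R)$. Its guarantees thus hold with the true distance $D$ in place of $R$, by a limit if $D=0$. We use two facts from that paper.
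\begin{enumerate}[label=(Z\arabic*)]
\item \cite[Theorem~1]{zhou26}. Started at $x$ with parameter $\mu$, the algorithm returns $g\in G(y)$ with $\rms{A(y)+g}\le\frac{29}8\mu D$. It makes $\cO(n+\sqrt nM/\mu)$ expected calls.
\item \cite[Algorithm~1 and Appendices~B.3, B.5]{zhou26}. If $M/\sqrt n\le\mu\le M$, it needs the full mean only at $x$ and at its last iterate $x'$. All other work consists of $\cO(M^2/\mu^2)$ calls. The last iterate satisfies $\rms{x'-x}\le\frac53D$, and the output is
\begin{equation}\label{eq:final}
y=J_{M^{-1}(G+\Lambda I-q)}\bigl(x'-M^{-1}A(x')\bigr),\qquad
g=M(x'-y)-A(x')-\Lambda y+q,
\end{equation}
for a scalar $\Lambda\ge M$ and a vector $q$ computed earlier in the run.
\end{enumerate}

If $\mu<M/\sqrt n$, then $n<\sqrt nM/\mu$, and (Z1) proves the lemma.

Otherwise, use the supplied value $A(x)$. In both parts of \eqref{eq:final}, replace $A(x')$ by $A(x)$ plus the average of $\lceil25M^2/\mu^2\rceil$ fresh sampled differences $A_i(x')-A_i(x)$. The error $\xi$ of this estimate satisfies
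\[
\rms\xi\le\frac\mu5\rms{x'-x}\le\frac{\mu D}3.
\]
The resolvent relation still gives $g\in G(y)$. The resolvent in \eqref{eq:final} is $M/(M+\Lambda)$-Lipschitz, so $y$ moves by at most $\norm\xi/(M+\Lambda)$. Hence $g$ moves by at most $2\norm\xi$ and $A(y)$ by at most $\norm\xi$. The RMS residual is at most $(\frac{29}8+1)\mu D\le5\mu D$. The cost is $\cO(M^2/\mu^2)$, and $M/\mu\le\sqrt n$. \qed

\section{Proof of the Upper Bound}\label{app:upper}
\subsection{One inexact step}
\begin{lemma}\label{lem:step}
Let $\lambda=(1+\gamma/2)\ell>0$, fix $\bar x$, and let $z=z(\bar x)$. For a random pair $(y,g)$ with $g\in G(y)$, put
\[
\omega=\frac{F(y)+g}\lambda,\qquad h=\omega+y-\bar x.
\]
Suppose that, for some $\eta\ge0$,
\begin{equation}\label{eq:criterion}
\rms h\le\frac\gamma8\norm{\bar x-z}+2\eta.
\end{equation}
Let $\E[\hat\omega\mid y,g]=\omega$, let $\nu=\rms{\hat\omega-\omega}$, and set $x^+=\bar x-\frac\gamma{10}\hat\omega$. Then
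\begin{align}
\E\norm h^2&\le\frac{\gamma^2}8\E\norm\omega^2+32\eta^2,\label{eq:h}\\
\E\norm{x^+-u^*}^2&\le\norm{\bar x-u^*}^2-\frac{3\gamma^2}{200}\E\norm\omega^2+\frac{32}5\eta^2+\frac{\gamma^2}{100}\nu^2.\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Since $\lambda h\in T(y)+\lambda(y-\bar x)$, \eqref{eq:perturb} and \eqref{eq:margins} give $\norm{y-z}\le3\norm h/\gamma$. Together with $\bar x-y=\omega-h$, this gives $\norm{\bar x-z}\le\norm\omega+4\norm h/\gamma$ pathwise. Taking $L^2$ norms and substituting into \eqref{eq:criterion} yields $\rms h\le\frac\gamma4\rms\omega+4\eta$. This proves \eqref{eq:h}.

Applying \eqref{eq:minty} to $\lambda\omega\in T(y)$ gives $\ip\omega{y-u^*}\ge-\rho\lambda\norm\omega^2$. Hence
\[
\ip\omega{\bar x-u^*}=\ip\omega{y-u^*}+\ip\omega{\omega-h}
\ge\frac\gamma2\norm\omega^2-\norm\omega\norm h
\ge\frac\gamma4\norm\omega^2-\frac1\gamma\norm h^2.
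\]
By \eqref{eq:h}, $\E\ip\omega{\bar x-u^*}\ge\frac\gamma8\E\norm\omega^2-32\eta^2/\gamma$. Insert this into
\[
\E\norm{x^+-u^*}^2=\norm{\bar x-u^*}^2-\frac\gamma5\E\ip\omega{\bar x-u^*}+\frac{\gamma^2}{100}\bigl(\E\norm\omega^2+\nu^2\bigr)
\]
to obtain \eqref{eq:step}.
\end{proof}

\subsection{Descent of the potential}
Assume $\ell R>\eps/8$. Condition on the history before iteration $k$, and drop the index $k$. The estimator is unbiased, and the choice of $b$ gives
\begin{equation}\label{eq:variance}
\E\norm{\Est(u;a)-F(u)}^2\le\frac{p\lambda^2}{100}\norm{u-a}^2.
\end{equation}
Let $e=v-F(\bar x)$, and let $z_e$ be the zero of $A+G$ for the components \eqref{eq:subproblem}. By \eqref{eq:perturb} and \eqref{eq:margins}, $\norm{z_e-z}\le3\norm e/(\gamma\lambda)$. Also $\lambda h=A(y)+g-e$. Conditional on $v$, Lemma~\ref{lem:certify} with $5\mu=\gamma\lambda/8$ therefore bounds the RMS norm of $h$ by
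\[
\frac\gamma8\norm{\bar x-z_e}+\frac{\norm e}\lambda\le\frac\gamma8\norm{\bar x-z}+\frac{2\norm e}\lambda.
\]
By Minkowski's inequality and \eqref{eq:variance}, condition \eqref{eq:criterion} holds with $\eta^2=\frac p{100}\norm{\bar x-a}^2$.

Take $\hat\omega=(\Est(y;a)+g)/\lambda$. Since $y-a=(\bar x-a)-\omega+h$, \eqref{eq:variance} and \eqref{eq:h} give
\[
\nu^2\le\frac{3p}{100}\bigl(\norm{\bar x-a}^2+\E\norm\omega^2+\E\norm h^2\bigr)
\le\frac p{25}\bigl(\norm{\bar x-a}^2+\E\norm\omega^2\bigr).
\]
Because $\frac3{200}-\frac1{2500}>\frac1{70}$, inequality \eqref{eq:step} implies
\[
\E\norm{x^+-u^*}^2\le\norm{\bar x-u^*}^2+p\norm{\bar x-a}^2-\frac{\gamma^2}{70}\E\norm\omega^2.
\]
The definition of $\bar x$ gives $\norm{\bar x-a}=(1-p)\norm{x-a}$ and
\[
\norm{\bar x-u^*}^2=(1-p)\norm{x-u^*}^2+p\norm{a-u^*}^2-p(1-p)\norm{x-a}^2.
\]
Thus the last term absorbs $p\norm{\bar x-a}^2$. Averaging also over the refresh decision,
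\[
\E\Phi_{k+1}=\E\norm{x^+-u^*}^2+(1-p)\norm{a-u^*}^2\le\Phi_k-\frac{\gamma^2}{70}\E\norm\omega^2.
\]
This proves \eqref{eq:descent}. Summing over $k$ and using $\Phi_0\le2R^2$, the returned pair satisfies
\[
\E\norm{F(y)+g}^2\le\frac{140\lambda^2R^2}{\gamma^2K}\le\eps^2.
\]

\subsection{Oracle complexity}
Initialization costs $n$. Note that $\lambda\le3L/2$. In one iteration, the refresh costs $pn\le\sqrt nL/\lambda$ calls in expectation. The two estimates cost $\cO(\min\{b,n\})$. This is $\cO(\sqrt nL/\lambda)$, because $b=\lceil100\sqrt nL/\lambda\rceil$ when $p<1$, and $n\le\sqrt nL/\lambda$ when $p=1$. \textsc{Certify} costs $\cO(\sqrt nL/(\gamma\lambda))$. Finally, $\ell R>\eps/8$ implies $K=\cO(\lambda^2R^2/(\gamma^2\eps^2))$. The total is $\cO(n+\sqrt nL\ell R^2/(\gamma^3\eps^2))$.

\subsection{The nearly monotone case}\label{app:small}
Suppose $\ell R\le\eps/8$. Set $\lambda=\eps/(4R)$, so that $2\ell\le\lambda\le L$, and let $z=z(u_0)$. We have $\lambda(u_0-z)\in T(z)$ and $0\in T(u^*)$. Monotonicity of $T+\ell I$ gives $2\ip{u_0-z}{z-u^*}\ge-\norm{z-u^*}^2$. Expanding $\norm{u_0-u^*}^2$ then shows $\norm{u_0-z}\le R$.

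Compute $v=F(u_0)$ and run \textsc{Certify} on \eqref{eq:subproblem} with $\bar x=u_0$ and $\mu=\lambda/5$. The vector $q=F(y)+g+\lambda(y-u_0)$ satisfies $\rms q\le\lambda R$, and \eqref{eq:perturb} gives $\lambda\norm{y-z}\le2\norm q$. Therefore
\[
\rms{F(y)+g}\le3\rms q+\lambda R\le4\lambda R=\eps.
\]
The cost is $\cO(n+\sqrt nLR/\eps)$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Proof of the Lower Bound}\label{app:lower}
Throughout, $G=0$ and $u_0=0$. Write $\soft_\delta(t)=\operatorname{sign}(t)(|t|-\delta)_+$, and let $\clip_{[a,b]}$ be the projection onto $[a,b]$. We use the spherical cap bound: if $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $\norm x\le1$, then
\begin{equation}\label{eq:cap}
\mathbb P\bigl(|\ip vx|>t\bigr)\le2e^{-kt^2/2}.
\end{equation}

\subsection{A map whose fixed points lie at the end of a path}
\begin{lemma}\label{lem:fan}
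For every $N\ge2$ there is a map $\psi:\R^N\to\R^N$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\psi(x)}_1\le3$ and $\norm{\psi(x)-\psi(x')}_1\le864\norm{x-x'}_\infty$.
\item If $q\ge1$ and $x_j=0$ for all $j\ge q$, then $\psi_j(x)=0$ for all $j>q$.
\item If $x_N=0$, then $\norm{x-\psi(x)}_\infty\ge1/96$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The cone.}
For $t\in[1,N]$, let $\Gamma(t)=\sum_j(1-|t-j|)_+e_j$. This is the polygonal path through $e_1,\ldots,e_N$. The cone $\cC=\{s\Gamma(t):s\ge0,\ t\in[1,N]\}$ consists of the nonnegative vectors supported on at most two adjacent coordinates. The coordinates of $\Gamma(t)$ sum to $1$, and
\[
\min\{1,|t-t'|\}\le\norm{\Gamma(t)-\Gamma(t')}_1\le2\min\{1,|t-t'|\}.
\]
Consequently,
\begin{equation}\label{eq:metric}
\frac\Delta3\le\norm{s\Gamma(t)-s'\Gamma(t')}_1\le2\Delta,\qquad
\Delta=|s-s'|+\max\{s,s'\}\min\{1,|t-t'|\}.
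\end{equation}
For the left inequality, the distance is at least $|s-s'|$. By the triangle inequality, twice the distance is then at least $\max\{s,s'\}\norm{\Gamma(t)-\Gamma(t')}_1$.

\emph{A retraction.}
Define
\[
\pi(x)_j=\Bigl(x_j-\max_{|i-j|\ge2}(x_i)_+\Bigr)_+,
\]
where an empty maximum is $0$. If $\pi(x)_i$ and $\pi(x)_j$ were both positive with $|i-j|\ge2$, we would have $x_i>x_j>x_i$. So $\pi$ maps into $\cC$, and it fixes every point of $\cC$. Each coordinate of $\pi$ is $2$-Lipschitz for $\norm\cdot_\infty$, and a difference of two points of $\cC$ has at most four nonzero coordinates. Hence
\begin{equation}\label{eq:retraction}
\norm{\pi(x)-\pi(x')}_1\le8\norm{x-x'}_\infty.
\end{equation}

\emph{A self-map of the cone.}
Define $f(s\Gamma(t))=s^+\Gamma(t^+)$ by
\[
s^+=3\min\{1,\ 2|s-1|+2(2-t)_+\},\qquad
t^+=\begin{cases}1,&s\le1,\\ \clip_{[1,N]}\bigl(t+\clip_{[-1,1]}(2s-5)\bigr),&s>1.\end{cases}
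\]
For $s\le1/2$ the value is $3e_1$, so $f$ is well defined at the origin. The two formulas give the same point at $s=1$: if $t\ge2$ then $s^+=0$, and if $t\le2$ then both give $t^+=1$.

On either side of $s=1$, the function $s^+$ is $6$-Lipschitz and $t^+$ is $2$-Lipschitz for the distance $|s-s'|+|t-t'|$. Thus $(s,t)\mapsto s^+\Gamma(t^+)$ is $18$-Lipschitz into $\norm\cdot_1$ on all of $[0,\infty)\times[1,N]$. Its range has diameter at most $6$, so two of its values differ by at most $18(|s-s'|+\min\{1,|t-t'|\})$. They coincide if $\max\{s,s'\}\le1/2$, and otherwise this bound is at most $36\Delta$. By \eqref{eq:metric}, $f$ is $108$-Lipschitz for $\norm\cdot_1$.

Set $\psi=f\circ\pi$. Part (a) follows from \eqref{eq:retraction}. Under the hypothesis of (b), either $\pi(x)=0$ and $\psi(x)=3e_1$, or $\pi(x)=s\Gamma(t)$ with $t\le q-1$. In the latter case $t^+\le q$, which proves (b).

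\emph{Displacement.}
If $x_N=0$, write $\pi(x)=s\Gamma(t)$ with $t\le N-1$. We claim that $\Delta\ge1/4$ for the pairs $(s,t)$ and $(s^+,t^+)$. This is clear if $|s^+-s|\ge1/4$. Otherwise $s>1/2$, and there are two cases.
\begin{itemize}
\item If $s^+=3$, then $s>11/4$, so $t^+\ge t+1/2$.
\item If $s^+<3$, then $s<3/2$ and $t>3/2$, so $t^+\le\max\{1,t-1\}\le t-1/2$.
\end{itemize}
The claim follows in both cases. Since $\pi(\psi(x))=\psi(x)$, \eqref{eq:metric} and \eqref{eq:retraction} give
\[
\frac1{12}\le\norm{\pi(x)-\psi(x)}_1\le8\norm{x-\psi(x)}_\infty.\qedhere
\]
\end{proof}

Let $\delta_0=10^{-3}$. For unit vectors $v_1,\ldots,v_N\in\R^{d_1}$, define
\begin{equation}\label{eq:Psi}
\Psi(w)=\sum_{j=1}^N\psi_j(x(w))\,v_j,\qquad x(w)_j=\soft_{\delta_0}\bigl(\ip{v_j}{\Pi_4w}\bigr).
\end{equation}

\begin{lemma}\label{lem:embed}
The map $\Psi$ is $864$-Lipschitz and satisfies $\norm{\Psi(w)}\le3$. If $|\ip{v_i}{v_j}|\le\delta_0$ for all $i\ne j$, and $|\ip{v_N}{\Pi_4w}|\le\delta_0$, then $\norm{w-\Psi(w)}\ge1/200$.
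\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:fan}(a). The last is immediate if $\norm w>4$. Otherwise, $\ip{v_j}{w-\Psi(w)}$ differs from $x(w)_j-\psi_j(x(w))$ by at most $\delta_0+3\delta_0$ for every $j$. Lemma~\ref{lem:fan}(c) then gives $\norm{w-\Psi(w)}\ge\frac1{96}-4\delta_0\ge\frac1{200}$.
\end{proof}

\subsection{From strong monotonicity to the Minty condition}
For $\ell>0$, set
\begin{equation}\label{eq:scales}
\alpha=\frac\ell{2000},\qquad r=\frac{1600\,\eps}\alpha,\qquad
\mu_0=\frac{324\,\alpha r^2}{R^2}=\frac{C_1\eps^2}{\ell R^2},
\end{equation}
where $C_1$ is universal. With $c_0=(3.2\cdot10^6)^{-1}$, the condition $\eps\le c_0\ell R$ is equivalent to $r\le R$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\eps\le c_0\ell R$, and let $A$ be $\mu_0$-strongly monotone with zero $z^*$. Write the operator \eqref{eq:hard} as $F=(A,H)$.
\begin{enumerate}[label=(\alph*)]
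\item $H$ is $(\ell/2)$-Lipschitz, and $F+\ell I$ is monotone.
\item The point $u^*=(z^*,0)$ is a zero of $F$, and $\ip{F(u)}{u-u^*}\ge0$ for all $u$.
\item If $\norm{z-z^*}\ge R/12$ and $\norm{w/r-\Psi(w/r)}\ge1/200$, then $\norm{F(z,w)}\ge8\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lipschitz constant of $H$ is at most $\alpha(1+864+36r/R)\le\ell/2$. Since $(z,w)\mapsto(A(z),0)$ is monotone, (a) follows. We have $F(u^*)=0$ because $\chi(z^*)=0$. Moreover,
\[
\ip{H(z,w)}w\ge\alpha\bigl(\norm w^2-3r\chi(z)\norm w\bigr)\ge-\frac94\alpha r^2\chi(z)^2\ge-\mu_0\norm{z-z^*}^2.
\]
Adding $\ip{A(z)}{z-z^*}\ge\mu_0\norm{z-z^*}^2$ proves (b). In (c), $\chi(z)=1$, so $\norm{H(z,w)}\ge\alpha r/200=8\eps$.
\end{proof}

\subsection{A strongly monotone block chain}
Fix an integer $m\ge1$, and put $\delta=1/(10m)$ and $\zeta=R/\sqrt{nm}$. For each $i\le n$, take orthonormal vectors $\phi_{i,1},\ldots,\phi_{i,m}\in\R^{d_0}$ and define
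\begin{equation}\label{eq:chain}
P_i(y)=\phi_{i,1}+\Bigl(1-\frac1m\Bigr)\sum_{j=1}^{m-1}\soft_\delta\bigl(\ip{\phi_{i,j}}{\Pi_{\sqrt m}\,y}\bigr)\phi_{i,j+1}.
\end{equation}
The map $P_i$ is $(1-1/m)$-Lipschitz on all of $\R^{d_0}$. For $z=(z^{(1)},\ldots,z^{(n)})\in\R^{nd_0}$, set
\[
A_i(z)=\frac{\sqrt nL}4\,E_i\bigl(z^{(i)}-\zeta P_i(z^{(i)}/\zeta)\bigr),
\]
where $E_i$ places a vector in block $i$. These components are mean-square $(L/2)$-Lipschitz. Their mean $A$ is strongly monotone with modulus
\begin{equation}\label{eq:modulus}
\mu(m)=\frac L{4\sqrt n\,m}.
\end{equation}

Define $t_1=1$ and $t_{j+1}=(1-1/m)(t_j-\delta)$. Then $1\ge t_j\ge e^{-1}-\frac1{10}>\frac14$ for $j\le m$. Hence $\sum_jt_j\phi_{i,j}$ has norm at most $\sqrt m$ and is the fixed point of $P_i$. The zero of $A$ has blocks $z^{*(i)}=\zeta\sum_jt_j\phi_{i,j}$, so $\norm{z^*}\le R$.

Suppose that $|\ip{\phi_{i,j}}{\Pi_{\sqrt m}(z^{(i)}/\zeta)}|\le\delta$ for at least $nm/2$ pairs $(i,j)$. The projection is nonexpansive and fixes $z^{*(i)}/\zeta$, so
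\begin{equation}\label{eq:far}
\norm{z-z^*}^2\ge\frac{nm}2\,\zeta^2\Bigl(\frac14-\frac1{10}\Bigr)^2>\frac{R^2}{144}.
\end{equation}

\subsection{Unrestricted queries and expected budgets}
Let $\mathcal M$ be the worst-case expected cost of an algorithm as in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:hiding}
We have $\mathcal M>nm/4$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\eps\le c_0\ell R$ and $\mu(m)\ge\mu_0$;
\item $\mu(m)\ge96\eps/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider case (i). Put $Q=\lfloor nm/2\rfloor$ and $N=Q+2$. Draw the $n$ orthonormal frames and the unit vectors $v_1,\ldots,v_N$ independently and uniformly. Use the components $F_i=(A_i,H)$. Their mean-square Lipschitz constant is at most $(L^2/4+\ell^2/4)^{1/2}\le L$. By Lemma~\ref{lem:reduction}, every realization satisfies Assumption~\ref{ass:main} with $\rho=0$.

Define a \emph{reference run} of at most $Q$ calls, with the same internal randomness and three changes to the answers.
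\begin{itemize}
\item The gate $\chi$ is replaced by $1$.
\item At the $q$th call to component $i$, only the terms with $j<q$ are kept in \eqref{eq:chain}. This call \emph{reveals} $\phi_{i,q}$, if $q\le m$.
\item At the $k$th call overall, the entries $x(w/r)_j$ with $j\ge k$ are replaced by $0$ in \eqref{eq:Psi}. This call reveals $v_k$.
\end{itemize}
By Lemma~\ref{lem:fan}(b), each reference answer is a function of the query and the vectors revealed so far, including those revealed by that call. Condition on the internal randomness and the revealed vectors. Each unrevealed $v_j$ is then uniform on its sphere. Each unrevealed $\phi_{i,j}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-m$.

Let $\mathcal E$ be the event that $|\ip{v_i}{v_j}|\le\delta_0$ for all $i\ne j$, and that every query or output $(z,w)$ of the reference run satisfies
\[
|\ip{\phi_{i,j}}{\Pi_{\sqrt m}(z^{(i)}/\zeta)}|\le\delta,\qquad|\ip{v_j}{\Pi_4(w/r)}|\le\delta_0
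\]
for all vectors that are unrevealed when the point is chosen. By \eqref{eq:cap} and a union bound, $\mathbb P(\mathcal E)\ge3/4$ for suitable $d_0=\cO(m^3\log(2nm))$ and $d_1=\cO(\log N)$.

At least $nm/2$ frame vectors are always unrevealed. On $\mathcal E$, inequality \eqref{eq:far} therefore gives $\chi(z)=1$ at every reference query and at the output. All terms omitted from the reference answers also vanish. By induction, the true run and the reference run coincide on $\mathcal E$ through $Q$ calls. Suppose the algorithm has stopped by then. Since $v_N$ is unrevealed, Lemmas~\ref{lem:embed} and~\ref{lem:reduction}(c) show that its output has residual at least $8\eps$.

If $\mathcal M\le nm/4$, Markov's inequality shows that the algorithm stops within $Q$ calls with probability at least $1/2$. Its residual is then at least $8\eps$ with probability at least $1/4$. So some realization has expected residual at least $2\eps$, a contradiction.

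In case (ii), use $F_i=A_i$ and omit the variable $w$. This instance is monotone. The same argument applies, since \eqref{eq:far} and strong monotonicity give $\norm{A(z)}\ge\mu(m)R/12\ge8\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\eps\le LR/2$, every randomized algorithm has $\mathcal M\ge n/4$, with no span restriction \cite[Appendix~C.2]{zhou26}. The instances used there are the monotone scalar sums $F_i(x)=Lx-nL\theta R\,\mathbf 1_{\{i=J\}}$, with a hidden index $J$ and sign $\theta$.

Let $\bar\mu=96\eps/R$, or let $\bar\mu=\mu_0$ when $\eps\le c_0\ell R$. Take $m=\lfloor L/(4\sqrt n\bar\mu)\rfloor$. If $m\ge1$, then $\mu(m)\ge\bar\mu$ by \eqref{eq:modulus}, and Lemma~\ref{lem:hiding} gives
\[
\mathcal M\ge\frac{nm}4\ge\frac{\sqrt nL}{32\bar\mu}.
\]
If $m=0$, then $\sqrt nL/\bar\mu<4n$, so $\mathcal M\ge\sqrt nL/(32\bar\mu)$ follows from $\mathcal M\ge n/4$. The two choices of $\bar\mu$ give the second and third terms of the theorem. When $\eps>c_0\ell R$, the third term is at most $1/c_0$ times the second. Averaging the three bounds finishes the proof.
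\end{proof}

\subsection{Proof of Proposition~\ref{prop:endpoint}}
Let $u^*$ be uniform on the sphere of radius $R$, and set $F(u)=\ell\norm{u-u^*}e_1$. This map is $\ell$-Lipschitz, and
\[
\ip{F(u)}{u-u^*}\ge-\ell\norm{u-u^*}^2=-\frac1\ell\norm{F(u)}^2.
\]
The answer at $u$ is determined by $u$ and $\ip u{u^*}$. Reveal these inner products, and add queries if necessary so that the query points span a subspace of dimension exactly $Q$. Let $u^\perp$ be the part of $u^*$ orthogonal to this subspace. By rotation invariance, $\E\norm{u^\perp}^2=R^2(1-Q/d)$, and $u^\perp$ is symmetrically distributed given the transcript. Therefore
\[
\E\norm{y-u^*}\ge\E\norm{u^\perp}\ge\frac{\E\norm{u^\perp}^2}R=R\Bigl(1-\frac Qd\Bigr).
\]
Multiplying by $\ell$ proves the claim. \qed

\section{Proof of the Stochastic Bounds}\label{app:stochastic}
\subsection{The upper bound}
Take $\ell=L$, and take $\lambda,K$ from \eqref{eq:parameters}. Let $\widehat F(u)$ be the average of $b=1+\lceil15000\,\sigma^2/(\gamma^4\eps^2)\rceil$ evaluations with fresh samples. Put $\eta_0=\sigma/(\lambda\sqrt b)$.

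Given a center $\bar x$, start from $y^0=\bar x$ and iterate
\[
y^{j+1}=J_{G/\lambda}\bigl(\bar x-\widehat F(y^j)/\lambda\bigr).
\]
The exact version of this map has fixed point $z=z(\bar x)$ and Lipschitz constant $L/\lambda\le1-\gamma/3$. By Minkowski's inequality,
\[
\rms{y^j-z}\le(1-\gamma/3)^j\norm{\bar x-z}+3\eta_0/\gamma.
\]
For $j=\lceil(3/\gamma)\log(16/\gamma)\rceil$, set $y=y^{j+1}$ and $g=\lambda(\bar x-y)-\widehat F(y^j)$, using the same estimate that produced $y$. Then $g\in G(y)$. In the notation of Lemma~\ref{lem:step}, $\lambda h=F(y^{j+1})-\widehat F(y^j)$. Hence
\[
\rms h\le\rms{y^{j+1}-y^j}+\eta_0\le\frac\gamma8\norm{\bar x-z}+\frac{7\eta_0}\gamma.
\]
So \eqref{eq:criterion} holds with $\eta=4\eta_0/\gamma$.

Starting from $x_0=u_0$, compute $(y_k,g_k)$ in this way with center $x_k$. Then set $x_{k+1}=x_k-\frac\gamma{10\lambda}(\widehat F(y_k)+g_k)$ with a fresh batch. Lemma~\ref{lem:step} with $\nu\le\eta_0$ gives
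\[
\E\norm{x_{k+1}-u^*}^2\le\E\norm{x_k-u^*}^2-\frac{\gamma^2}{70\lambda^2}\E\norm{F(y_k)+g_k}^2+\frac{103\,\eta_0^2}{\gamma^2}.
\]
For a uniformly random $k<K$, it follows that
\[
\E\norm{F(y_k)+g_k}^2\le\frac{70\lambda^2R^2}{\gamma^2K}+\frac{7210\,\sigma^2}{\gamma^4b}\le\eps^2.
\]
The method makes $K(j+2)b$ evaluations. This proves Theorem~\ref{thm:stochastic}(a) with $C_\gamma=\cO(\gamma^{-7}\log(2/\gamma))$.

\subsection{The lower bounds}
We first prove (c). Use \eqref{eq:scales} with $\ell=L$, and let $N=\lfloor2B\rfloor+2$. Draw $v_1,\ldots,v_N$ and $z^*/R$ independently and uniformly from the unit sphere of $\R^{d_1}$. Let $F$ be the operator \eqref{eq:hard} with $A(z)=\mu_0(z-z^*)$. Since $\mu_0\le324\alpha\le L/2$, Lemma~\ref{lem:reduction} shows that $F$ is $L$-Lipschitz and satisfies the Minty condition.

Let $\theta=\min\{1,\mu_0^2R^2/\sigma^2\}$, with $\theta=1$ if $\sigma=0$. For a Bernoulli sample $\xi$ with mean $\theta$, define
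\[
F(z,w;\xi)=\Bigl(\mu_0z-\frac\xi\theta\mu_0z^*,\ H(z,w)\Bigr).
\]
This oracle is unbiased. Its noise does not depend on $(z,w)$, and its variance is $\mu_0^2R^2(1-\theta)/\theta\le\sigma^2$.

Consider a reference run of at most $\lfloor2B\rfloor$ evaluations. In it, every $\xi$ is replaced by $0$, the gate is replaced by $1$, and $\Psi$ is truncated as in the proof of Lemma~\ref{lem:hiding}. This run is independent of $z^*$. A point $z$ within $R/12$ of $z^*$ satisfies $\ip{z/\norm z}{z^*/R}>1/2$. By \eqref{eq:cap}, for suitable $d_1=\cO(\log B)$, the following conditions hold together with probability at least $7/8$:
\begin{itemize}
\item $|\ip{v_i}{v_j}|\le\delta_0$ for all $i\ne j$;
\item every reference query or output $(z,w)$ has $\norm{z-z^*}\ge R/12$;
\item every such point has $|\ip{v_j}{\Pi_4(w/r)}|\le\delta_0$ for all $v_j$ unrevealed when it is chosen.
\end{itemize}

Suppose the algorithm draws at most $1/(8\theta)$ samples in expectation on every instance. Each new sample equals $1$ with probability $\theta$, independently of the decision to draw it. So the true run draws a sample with $\xi=1$ with probability at most $1/8$. It makes more than $2B$ evaluations with probability at most $1/2$.

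With probability at least $1/4$, neither of these happens and all three conditions hold. In that case the true run coincides with the reference run. Lemmas~\ref{lem:embed} and~\ref{lem:reduction}(c) then give residual at least $8\eps$, which contradicts the expected-residual guarantee. The worst-case expected number of samples therefore exceeds
\[
\frac1{8\theta}\ge\frac{\sigma^2}{8\mu_0^2R^2}=\frac{\sigma^2L^2R^2}{8C_1^2\eps^4}.
\]
This proves (c).

For (b), regard a sample as drawn at its first evaluation, and apply (c) with $B$ at least the algorithm's worst-case expected cost. This gives the second term. Theorem~\ref{thm:lower} with $n=1$ and $\ell=L$ gives the first term, using a noiseless oracle. \qed

\end{document}
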